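\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of Local Quadratic Convergence for DPSE and DDPSE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Dominant Pole Spectrum Eigensolver (DPSE) and its diagonal variant (DDPSE) are fixed-point methods that approximate $p$ poles of $c^T(A-sI)^{-1}b$ simultaneously. Bezerra proved their local quadratic convergence by computing the Jacobians of the iteration maps. We give a proof that uses neither derivatives nor eigenvalue perturbation theory: both results are read off from one row and one column of a $p\times p$ matrix. We assume only that the $p$ distinct eigenvalues being sought are simple and have nonzero residues. The proof also shows that, near these eigenvalues, each component of DPSE converges at least quadratically on its own.
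\end{abstract}

\section{Introduction}

Near an operating point, a power system is modeled by the linear equations
$$\dot x=J_1x+J_2y,\qquad 0=J_3x+J_4y,$$
with $J_4$ invertible. Its small-signal stability is governed by the eigenvalues of the state matrix $A=J_1-J_2J_4^{-1}J_3$. This matrix is usually dense, but linear systems with $A-sI$ can be solved through the sparse blocks $J_1,\dots,J_4$. It is therefore convenient to look for eigenvalues of $A$ among the poles of a transfer function $c^T(A-sI)^{-1}b$.

The Dominant Pole Algorithm \cite{dpa} finds one such pole, and its convergence is studied in \cite{rs}. Martins' Dominant Pole Spectrum Eigensolver (DPSE) \cite{dpse} works with $p$ shifts. It projects $A$ onto the right and left resolvent vectors at these shifts, and takes the eigenvalues of the projected matrix as the next shifts. In \cite{b16} Bezerra introduced DDPSE, which takes the diagonal entries instead, and proved that both methods have local quadratic convergence. As reported there, the result for DPSE goes back to \cite{b08}, and the proof in \cite{b16} is the easier of the two. It is the simplest earlier proof that we know. Convergence theorems for related but different iterations can be found in \cite{av}, where the right-hand sides are updated, and in \cite{me}, where the subspaces grow.

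The proof in \cite{b16} writes the projected matrix as an analytic function of the form diagonal plus rank one, and differentiates it. For DPSE, the outcome is combined with the formula for the derivative of a simple eigenvalue. The Jacobians of the two maps turn out to vanish, and quadratic convergence follows by Taylor's theorem.

Here we do without these steps. Let $\eps_j$ be the distance from the $j$th shift to the eigenvalue $\lambda_j$. In the projection of $A-\lambda_jI$, row $j$ and column $j$ are $O(\eps_j)$, and their common entry is $O(\eps_j^2)$. The determinant of this matrix then gives the result for DPSE, and its $j$th column gives the result for DDPSE. The eigenvalues sought must be simple and have nonzero residues; nothing is asked of the rest of the spectrum.

The ideas behind this argument are classical. The cancellation in Lemma~\ref{lem} is the one that makes the two-sided Rayleigh quotient stationary at a pair of eigenvectors \cite{os,pa}, and bounds for a projected eigenvalue by the product of a left and a right error are familiar from Galerkin methods \cite{bo}. Locating an eigenvalue by means of a small determinant is the device used in Elsner's bound \cite{el}. Our contribution is to combine them into a short proof for these two methods. No theorem from the works cited is needed.

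We treat DPSE in \S 2 and DDPSE in \S 3. In the last section, a $2\times2$ example shows that the estimates have the right orders.

\section{DPSE}

Let $A\in\C^{n\times n}$ and $b,c\in\C^n$, and put $h(s)=c^T(A-sI)^{-1}b$. Let $\lambda_1,\dots,\lambda_p$ be distinct simple eigenvalues of $A$. For each $j$ we can write $A=P_j\diag(\lambda_j,A_j)P_j^{-1}$, where $\lambda_j$ is not an eigenvalue of the block $A_j$. The spectral projector of $\lambda_j$ is $\Pi_j=P_j\diag(1,0)P_j^{-1}$. We assume throughout that the residues do not vanish:
$$R_j=c^T\Pi_jb\neq0,\qquad j=1,\dots,p.$$
Then $v_j=\Pi_jb/R_j$ and $w_j=\Pi_j^Tc/R_j$ are the right and left eigenvectors for $\lambda_j$ normalized by $c^Tv_j=w_j^Tb=1$.

As in \cite{b16}, define
$$f(s)=\frac{(A-sI)^{-1}b}{h(s)},\qquad g(s)=\frac{(A^T-sI)^{-1}c}{h(s)}$$
wherever these expressions make sense, and set $f(\lambda_j)=v_j$, $g(\lambda_j)=w_j$. Given shifts $S=(s_1,\dots,s_p)^T$, let $X$ and $Y$ be the $n\times p$ matrices with columns $x_j=f(s_j)$ and $y_j=g(s_j)$, and let $M=Y^TX$.

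We write $\Lambda=(\lambda_1,\dots,\lambda_p)^T$, $\eps_j=|s_j-\lambda_j|$ and $\eps=\max_j\eps_j$. All $O(\cdot)$ estimates refer to $S$ in a small enough neighborhood of $\Lambda$, with constants that depend only on $A$, $b$, $c$ and $\Lambda$.

\begin{lem}\label{lem}
For $S$ near $\Lambda$, the matrices $X$ and $Y$ are defined, $M$ is invertible, and
$$M^{-1}=\diag(R_1,\dots,R_p)+O(\eps).$$
Moreover, for each $j$, the matrix $N_j=Y^T(A-\lambda_jI)X$ is $O(1)$, its $j$th row and its $j$th column are $O(\eps_j)$, and its $(j,j)$ entry is $O(\eps_j^2)$.
\end{lem}

\begin{proof}
For $s_j\ne\lambda_j$ close to $\lambda_j$,
$$(\lambda_j-s_j)(A-s_jI)^{-1}=P_j\diag\bigl(1,(\lambda_j-s_j)(A_j-s_jI)^{-1}\bigr)P_j^{-1}=\Pi_j+O(\eps_j).$$
In particular $(\lambda_j-s_j)h(s_j)=R_j+O(\eps_j)\neq0$. Multiplying the numerators and denominators of $f(s_j)$ and $g(s_j)$ by $\lambda_j-s_j$, we get
\begin{equation}\label{vec}
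x_j=v_j+O(\eps_j),\qquad y_j=w_j+O(\eps_j).
\end{equation}
This also holds, by definition, when $s_j=\lambda_j$. Now $w_j^Tv_j=c^T\Pi_j^2b/R_j^2=1/R_j$, and $w_i^Tv_j=0$ for $i\ne j$ because $\lambda_i\neq\lambda_j$. So $M=\diag(1/R_1,\dots,1/R_p)+O(\eps)$, which gives the first statement.

The entries of $N_j$ are $y_i^T(A-\lambda_jI)x_k$. Since $(A-\lambda_jI)v_j=0$ and $w_j^T(A-\lambda_jI)=0$, none of them changes if we replace $x_j$ by $x_j-v_j$ and $y_j$ by $y_j-w_j$. By (\ref{vec}), these two vectors are $O(\eps_j)$ and all the others are $O(1)$.
\end{proof}

Thus the projected matrix $F(S)=M^{-1}Y^TAX$ is defined near $\Lambda$, and
\begin{equation}\label{key}
F(S)-\lambda_jI=M^{-1}N_j .
\end{equation}

\begin{defn}[DPSE]
DPSE is the iteration $S^{(r+1)}=G(S^{(r)})$, where the vector $G(S)$ lists the $p$ eigenvalues of $F(S)$, with multiplicities.
\end{defn}

Permuting the shifts only conjugates $F(S)$ by a permutation matrix. Hence the order of the list has no effect on the sets of shifts that the method produces. Near $\Lambda$ we put in position $j$ the eigenvalue closest to $\lambda_j$; the next proof shows that this rule is well defined.

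\begin{prop}[Local quadratic convergence of DPSE]\label{dpse}
Let $\lambda_1,\dots,\lambda_p$ be distinct simple eigenvalues of $A$ with nonzero residues. There are a constant $C$ and a neighborhood $V$ of $\Lambda$ such that, for $S\in V$,
\begin{equation}\label{estG}
|G_j(S)-\lambda_j|\le C\eps_j^2,\qquad j=1,\dots,p.
\end{equation}
Started at any point of $V$, DPSE stays in $V$ and converges at least quadratically to $\Lambda$.
\end{prop}

\begin{proof}
Each term in the expansion of $\det N_j$ contains either the $(j,j)$ entry, or one entry of row $j$ together with a different entry of column $j$. So $\det N_j=O(\eps_j^2)$ by Lemma~\ref{lem}. Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $F(S)$. Taking determinants in (\ref{key}), we find a constant $K$ such that
\begin{equation}\label{prod}
\prod_{i=1}^p|\mu_i-\lambda_j|\le K\eps_j^2,\qquad j=1,\dots,p.
\end{equation}

Fix $\gamma>0$ so that the $p$ discs $|z-\lambda_j|<\gamma$ are disjoint. When $K\eps^2<\gamma^p$, (\ref{prod}) forces each disc to contain at least one of the $p$ numbers $\mu_i$, and hence exactly one. The one in the $j$th disc is $G_j(S)$. The other $p-1$ factors in (\ref{prod}) are at least $\gamma$, so (\ref{estG}) holds with $C=K/\gamma^{p-1}$.

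Finally, let $V=\{S:\eps<\rho\}$, where $\rho>0$ is so small that all of the above holds on $V$ and $C\rho\le1/2$. For $S\in V$ we have $\|G(S)-\Lambda\|_\infty\le C\eps^2\le\eps/2$. The iterates therefore stay in $V$ and tend to $\Lambda$ at least quadratically.
\end{proof}

\begin{rem}
Our rule for listing the eigenvalues can be applied without knowing $\Lambda$. Indeed, by (\ref{estG}), if $\eps$ is small then $G_j(S)$ is also the eigenvalue of $F(S)$ closest to $s_j$.
\end{rem}

\begin{rem}
In \cite{b16} the data are real, all $n$ eigenvalues are simple with nonzero residues, and $h$ has no zeros outside the spectrum. Under those hypotheses, ours hold for every choice of $p$ distinct eigenvalues. So Proposition~\ref{dpse} above and Proposition~\ref{ddpse} below contain Propositions 2 and 3 of \cite{b16}.
\end{rem}

\section{DDPSE}

The diagonal variant saves the solution of the $p\times p$ eigenvalue problem.

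\begin{defn}[DDPSE]
DDPSE is the iteration $S^{(r+1)}=H(S^{(r)})$, where $H_j(S)$ is the $(j,j)$ entry of $F(S)$.
\end{defn}

\begin{prop}[Local quadratic convergence of DDPSE]\label{ddpse}
Let $\lambda_1,\dots,\lambda_p$ be distinct simple eigenvalues of $A$ with nonzero residues. There are a constant $C$ and a neighborhood $V$ of $\Lambda$ such that, for $S\in V$,
\begin{equation}\label{estH}
|H_j(S)-\lambda_j|\le C\eps\,\eps_j,\qquad j=1,\dots,p.
\end{equation}
Started at any point of $V$, DDPSE stays in $V$ and converges at least quadratically to $\Lambda$.
\end{prop}

\begin{proof}
Let $e_j$ be the $j$th canonical vector of $\C^p$. By (\ref{key}) and Lemma~\ref{lem},
$$H_j(S)-\lambda_j=\bigl(R_je_j^T+O(\eps)\bigr)N_je_j=O(\eps_j^2)+O(\eps)\,O(\eps_j).$$
This is (\ref{estH}), because $\eps_j\le\eps$. Hence $\|H(S)-\Lambda\|_\infty\le C\eps^2$, and we choose $V$ as at the end of the proof of Proposition~\ref{dpse}.
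\end{proof}

\section{An example}

Take $A=\diag(0,1)$, $b=(1,1)^T$ and $c=(1,-1)^T$, which satisfy the hypotheses of \cite{b16} as well as ours. Then
$$h(s)=\frac1{s(s-1)},\qquad f(s)=\begin{pmatrix}1-s\\-s\end{pmatrix},\qquad g(s)=\begin{pmatrix}1-s\\s\end{pmatrix}.$$

For $p=1$ and $\lambda_1=0$, both methods reduce to $s\mapsto s^2/(2s-1)$. Thus the order of convergence can be exactly two.

For $p=2$ and $\Lambda=(0,1)^T$, the matrices $X$ and $Y$ are invertible whenever $s_1\ne s_2$, and
$$F(S)=X^{-1}AX=\frac1{s_1-s_2}\begin{pmatrix}s_1(1-s_2)&s_2(1-s_2)\\-s_1(1-s_1)&-s_2(1-s_1)\end{pmatrix}.$$
DPSE finds both eigenvalues in one step, whereas $|H_1(S)-\lambda_1|=\eps_1\eps_2/|s_1-s_2|$. Letting $\eps_1=\eps_2^2\to0$, we see that $\eps\,\eps_j$ cannot be replaced by $\eps_j^2$ in (\ref{estH}).

\subsection{Conclusions}

Near distinct simple eigenvalues with nonzero residues, the quadratic convergence of both methods comes from the fact that $A-\lambda_jI$ annihilates $v_j$ on the right and $w_j$ on the left. The resulting estimates also distinguish the two methods. In DPSE, the new error of a shift is bounded by a constant times the square of its own error. In DDPSE, it is bounded by a constant times the product of its own error and the largest one, so an inaccurate shift may hold back the others. These statements are local, and do not predict which poles are found from distant initial shifts.

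\begin{thebibliography}{99}

\bibitem{av}
{\sc P.-A. Absil and P. Van Dooren}, {\it Two-sided Grassmann--Rayleigh quotient iteration}, Numer. Math., vol. 114, pp. 549--571, 2010.

\bibitem{bo}
{\sc I. Babu\v{s}ka and J. Osborn}, {\it Eigenvalue problems}, in Handbook of Numerical Analysis, vol. II, North-Holland, pp. 641--787, 1991.

\bibitem{b08}
{\sc L. H. Bezerra}, {\it An eigenvalue method for calculating dominant poles of a transfer function}, Appl. Math. Lett., vol. 21, no. 3, pp. 244--247, 2008.

\bibitem{b16}
{\sc L. H. Bezerra}, {\it Fixed-point methods on small-signal stability analysis}, arXiv:1605.03223, 2016.

\bibitem{el}
{\sc L. Elsner}, {\it An optimal bound for the spectral variation of two matrices}, Linear Algebra Appl., vol. 71, pp. 77--80, 1985.

\bibitem{dpse}
{\sc N. Martins}, {\it The Dominant Pole Spectrum Eigensolver}, IEEE Trans. Power Syst., vol. 12, no. 1, pp. 245--254, 1997.

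\bibitem{dpa}
{\sc N. Martins, L. T. G. Lima and H. J. P. Pinto}, {\it Computing dominant poles of power system transfer functions}, IEEE Trans. Power Syst., vol. 11, no. 1, pp. 162--170, 1996.

\bibitem{me}
{\sc E. Mengi}, {\it Large-scale estimation of dominant poles of a transfer function by an interpolatory framework}, arXiv:2107.08286, 2021.

\bibitem{os}
{\sc A. M. Ostrowski}, {\it On the convergence of the Rayleigh quotient iteration for the computation of the characteristic roots and vectors. III}, Arch. Rational Mech. Anal., vol. 3, pp. 325--340, 1959.

\bibitem{pa}
{\sc B. N. Parlett}, {\it The Rayleigh quotient iteration and some generalizations for nonnormal matrices}, Math. Comp., vol. 28, pp. 679--693, 1974.

\bibitem{rs}
{\sc J. Rommes and G. L. G. Sleijpen}, {\it Convergence of the dominant pole algorithm and Rayleigh quotient iteration}, SIAM J. Matrix Anal. Appl., vol. 30, no. 1, pp. 346--363, 2008.

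\end{thebibliography}

\end{document}
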